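# THE NUMBER OF LOCAL MINIMIZERS OF DISCRETE APPROXIMATIONS IN NONLINEAR OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the local minimizers of the Euler approximation to an optimal control problem with free final state, $C^2$ data, and a compact convex control set. The number of coercive ones is either bounded for each coercivity constant or exponential for some constant. For all but countably many constants, the growth rate is the supremum of an entropy over the coercive relaxed extremals. Assuming that the relaxed solution is unique and that the Hamiltonian has finitely many minimizers along it, we also count well-separated nearly optimal local minimizers, without coercivity. If the minimizer of the Hamiltonian is unique apart from finitely many transversal jumps, their number obeys a Hardy–Ramanujan law. Under the same uniqueness and finiteness assumptions, a subexponential count implies that a continuous optimal control exists.

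**Key words.** optimal control, Euler scheme, local minimizer, coercivity, relaxed control, entropy, integer partition

## 1. Introduction

In this paper we ask how many local minimizers the Euler scheme with $N$ steps produces when it is applied to a nonlinear optimal control problem. The final state is free, the data are $C^2$, and the control set is compact and convex. We show that the answer is governed by the entropy of relaxed controls and, near transversal jumps of an optimal control, by the partitions of an integer.

The question comes from the a priori estimate of Dontchev [8]. He proved that a bounded, uniformly coercive sequence of discrete solutions stays within $O(1/N)$, in $L^\infty$, of isolated local minimizers of the continuous problem. The sequence need not converge, and the nearby minimizer may change with $N$. In a corollary he derived Riemann integrability of the optimal control from coercivity and uniqueness. It is natural to ask how many discrete solutions this theorem covers. We find just two possibilities. Either their number is bounded for each coercivity constant, and all coercive local minimizers of the continuous problem are Lipschitz; or it is exponential for some constant, and some of these minimizers are not Riemann integrable.

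Most error estimates concern a neighborhood of one given solution; see Dontchev and Hager [9] and the later work [10], where an isolatedness condition on the control is added to coercivity. Local uniqueness in such a neighborhood gives no information on the number of discrete solutions elsewhere. Kim, Ding, Bi, and Lavaei [13] compare the local minimizers of a fixed discrete problem with those of dynamic programming. Day et al. [7] give numerical evidence of exponentially many local minima in a quantum control problem.

The closest earlier work concerns double-well energies. Ball, Holmes, James, Pego, and Swart [3] found uncountable families of equilibria in one-dimensional models, and Puglisi and Truskinovsky [17] described the metastable states of a chain of bistable springs. Discrete oscillations in multiple-well problems are analyzed in [5]. Thus it is known that several wells can create many local minimizers. To our knowledge, the growth rates for general control problems, the partition law, and the passage from a count to existence and regularity are new.

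Several of our tools are borrowed. Counting separated points goes back to Bowen [4], and coding equilibria by sequences of wells is familiar from Aubry and Abramovici [2]. Lemma 1 adapts the source coding argument of information theory [6]. The one-cell variation in §4 underlies Mordukhovich's approximate maximum principle [15]. The correspondence between binary words and partitions is classical [1].

In §2 we state the results. The coercive solutions are counted in §3 and the nearly optimal ones in §4. Section 5 contains examples and a discussion of the assumptions.

## 2. The counting formulas

Consider the problem

$$\text{minimize } J(u)=\int_0^1 g(x(t),u(t))\,dt \tag{1}$$

subject to

$$\dot x=f(x,u),\qquad x(0)=a\in\mathbb R^n,\qquad u(t)\in U\ \text{ a.e.}$$

Throughout, $U\subset\mathbb R^m$ is compact and convex, $f$ and $g$ are $C^2$, and $|f(x,u)|\le c(1+|x|)$ for $u\in U$. After passing to its affine hull, we may assume that $U$ has interior points. We write $z=(x,\lambda)$ and $H(z,u)=g(x,u)+\lambda^Tf(x,u)$. The $L^p$ norm is $\|\cdot\|_p$, and local minimizers are understood in $L^\infty$. A set of controls is *$\delta$-separated* if its distinct elements are at $L^\infty$ distance at least $\delta$.

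Let $h=1/N$ and $t_i=ih$. Let $\mathcal U_N$ consist of the controls with a constant value $u_i\in U$ on each *cell* $[t_i,t_{i+1})$. The Euler problem is to minimize over $\mathcal U_N$

$$J_N(u)=h\sum_{i=0}^{N-1}g(x_i,u_i),\qquad x_{i+1}=x_i+hf(x_i,u_i),\quad x_0=a. \tag{2}$$

Define $\lambda_N=0$ and $\lambda_i=\lambda_{i+1}+h\nabla_xH(x_i,\lambda_{i+1},u_i)$, and put $z_u(t)=(x_i,\lambda_{i+1})$ on the $i$th cell. We include (1) as the case $N=\infty$. Then $\mathcal U_\infty$ is the set of measurable controls, $J_\infty=J$, and $z_u=(x,\lambda)$, where $\dot\lambda=-\nabla_xH$ and $\lambda(1)=0$. The functions $z_u$ are bounded uniformly in $u$ and $N$.

A control $u\in\mathcal U_N$ is an *extremal* if, for a.e. $t$,

$$\nabla_uH(z_u(t),u(t))^T(w-u(t))\ge0\quad\text{for all }w\in U. \tag{3}$$

The second derivative of $J_N$ at $u$ in a direction $v$ is

$$\Omega_N(u;v)=\int_0^1\big[\xi^T\nabla^2_{xx}H\,\xi+2\xi^T\nabla^2_{xu}H\,v+v^T\nabla^2_{uu}H\,v\big]\,dt. \tag{4}$$

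Here the derivatives are taken at $(z_u,u)$, and $\xi$ solves the linearized state equation with input $v$ and $\xi(0)=0$. For finite $N$, both $v$ and $\xi$ are constant on the cells. For $\alpha>0$ we call $u$ *$\alpha$-coercive* if $\Omega_N(u;v)\ge\alpha\|v\|_2^2$ for all $v$. For large $N$ this is the condition of [8], up to an arbitrarily small change of $\alpha$; see the remark after Lemma 2. Let $\nu_N(\alpha)$ be the number of $\alpha$-coercive extremals in $\mathcal U_N$.

A *relaxed control* is a measure $\mu=dt\,\mu_t(du)$ on $[0,1]\times U$, where each $\mu_t$ is a probability measure [18]. Its cost $J(\mu)$ and the pair $z_\mu$ are defined by averaging $g$, $f$, and $\nabla_xH$ with respect to $\mu_t$. Ordinary controls correspond to Dirac measures.

We call $\mu$ a *relaxed extremal* if (3) holds at $(z_\mu(t),u)$ for $\mu$-a.e. $(t,u)$. For $v\in L^2(\mu;\mathbb R^m)$, define $\Omega(\mu;v)$ by (4), with $d\mu$ in place of $dt$ and

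$$\dot\xi(t)=\int_U\big[\nabla_xf\,\xi(t)+\nabla_uf\,v(t,u)\big]\,\mu_t(du),\qquad \xi(0)=0.$$

We call $\mu$ *$\alpha$-coercive* if $\Omega(\mu;v)\ge\alpha\int|v|^2d\mu$ for all $v$. Let $\mathcal E(\alpha)$ be the set of $\alpha$-coercive relaxed extremals.

For a probability vector $p$, put $\operatorname{ent}(p)=-\sum p_j\log p_j$. When the $\mu_t$ are finitely supported, define

$$\operatorname{Ent}(\mu)=\int_0^1\operatorname{ent}(\mu_t)\,dt.$$

This vanishes exactly for ordinary controls. We shall see that for $\mu\in\mathcal E(\alpha)$ the supports of the $\mu_t$ have uniformly bounded cardinality. Hence

$$\sigma(\alpha)=\sup\{\operatorname{Ent}(\mu):\mu\in\mathcal E(\alpha)\},\qquad \sup\emptyset=0,$$

is finite and nonincreasing.

**THEOREM 1.** *For $0<\beta<\alpha$,*

$$\limsup_{N\to\infty}\frac{\log^+\nu_N(\alpha)}N\le\sigma(\alpha)\le\liminf_{N\to\infty}\frac{\log^+\nu_N(\beta)}N. \tag{5}$$

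*In particular, $N^{-1}\log^+\nu_N(\alpha)\to\sigma(\alpha)$ at every continuity point of $\sigma$.*

**COROLLARY 1.** *Exactly one of the following holds.*

(i) *For each $\alpha>0$, the numbers $\nu_N(\alpha)$, $N\le\infty$, have a finite bound. Every coercive extremal of (1) has a Lipschitz representative.*

(ii) *There are $\alpha,c>0$ with $\nu_N(\alpha)\ge e^{cN}$ for all large $N$. Problem (1) has continuum many coercive isolated local minimizers, and some have no Riemann integrable representative.*

Thus, if (1) has at most countably many local minimizers, each coercive one is Lipschitz. For compact $U$ this sharpens the regularity conclusion of [8, Corollary 1].

Next we drop coercivity and count the local minimizers that are nearly optimal. We use the following assumption, which is generic in the sense of Proposition 1 below.

**(H)** The relaxed problem has a unique solution $\mu^*$. With $z^*=z_{\mu^*}$, the set $M(t)=\operatorname{argmin}_{u\in U}H(z^*(t),u)$ is finite for every $t\in[0,1]$.

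Let $m_N=\min J_N$ and $\Lambda_N(E)=\{u\in\mathcal U_N:J_N(u)\le m_N+E\}$. We denote by

- $n_N(E)$ the number of local minimizers of $J_N$ in $\Lambda_N(E)$, possibly infinite;
- $n_N(E,\delta)$ the largest cardinality of a $\delta$-separated set of them;
- $\nu_N(\beta,E)$ the number of them that are $\beta$-coercive.

**THEOREM 2.** *Assume* (H), *and let $E_N\to0$ and $NE_N\to\infty$. Then*

$$\lim_{\delta\to0}\liminf_{N\to\infty}\frac{\log n_N(E_N,\delta)}N=\lim_{\delta\to0}\limsup_{N\to\infty}\frac{\log n_N(E_N,\delta)}N=\operatorname{Ent}(\mu^*). \tag{6}$$

*If $\mu^*$ is $\alpha$-coercive and $0<\beta<\alpha$, then also $N^{-1}\log\nu_N(\beta,E_N)\to\operatorname{Ent}(\mu^*)$.*

Under (H), the rate (6) is positive precisely when (1) has no solution. When a solution exists, its jumps become visible at a finer scale. Put

$$P(z;p,q)=\nabla_xH(z,p)^Tf(x,q)-\nabla_xH(z,q)^Tf(x,p).$$

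**THEOREM 3.** *Assume* (H). *Suppose that $M(t)=\{u^*(t)\}$ except at $r\ge1$ points $\tau_j\in(0,1)$. Suppose that $M(\tau_j)$ consists of the two one-sided limits $u_j^\pm=u^*(\tau_j\pm)$, and that*

$$\kappa_j:=P(z^*(\tau_j);u_j^-,u_j^+)>0,\qquad j=1,\dots,r.$$

*Let $0<\delta<\min_j|u_j^+-u_j^-|$, $E_N\to0$, and $N\sqrt{E_N}/\log N\to\infty$. Then*

$$\log n_N(E_N,\delta)\sim\pi N\Big(\frac{2E_N}{3}\sum_{j=1}^r\frac1{\kappa_j}\Big)^{1/2}. \tag{7}$$

*If $u^*$ is $\alpha$-coercive, then (7) also holds for $\nu_N(\beta,E_N)$, $0<\beta<\alpha$. If in addition $NE_N\to0$, it holds for the full count $n_N(E_N)$.*

The number $\kappa_j$ is the derivative of $H(z^*(t),u_j^-)-H(z^*(t),u_j^+)$ at $\tau_j$. Its positivity is the usual transversality condition at a switch [16]. Taking $E_N=h$ shows that $\exp((c+o(1))\sqrt N)$ separated local minimizers, with an explicit $c>0$, have costs within $h$ of the minimum.

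Conversely, the count controls existence and regularity.

**COROLLARY 2.** *Assume* (H), *and let $E_N\to0$ and $NE_N\to\infty$. If*

$$\Gamma:=\liminf_{N\to\infty}\frac{\log n_N(E_N)}{N\sqrt{E_N}}<\infty,$$

*then (1) has an optimal control with at most $C\Gamma^2$ discontinuities, where $C$ depends only on the data. In particular, under* (H), *if the number of local minimizers of $J_N$ is $e^{o(N)}$ along some subsequence, then (1) has a continuous optimal control.*

## 3. Proof of Theorem 1

The proof rests on a counting lemma for step functions and on a shadowing lemma that turns these functions into extremals.

The relaxed controls form a compact space in the weak\* topology. Fix a metric $d$ for it with $d(u,v)\le\operatorname{meas}\{u\ne v\}$ for ordinary controls. By $u^k\to\mu$ we mean that $u^k\in\mathcal U_{N_k}$, $N_k\to\infty$, and $d(u^k,\mu)\to0$. The value $N_k=\infty$ is allowed. The Arzelà–Ascoli theorem and uniqueness for the limiting equations give

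$$u^k\to\mu\quad\Longrightarrow\quad\|z_{u^k}-z_\mu\|_\infty\to0,\quad J_{N_k}(u^k)\to J(\mu). \tag{8}$$

By Gronwall's lemma there are a constant $C$ and a modulus $\omega$, independent of $N\le\infty$, such that

$$\|z_u-z_v\|_\infty\le C\|u-v\|_1,\qquad|\Omega_N(u;w)-\Omega_N(v;w)|\le\omega(\|u-v\|_\infty)\|w\|_2^2. \tag{9}$$

We let $\omega$ also be a modulus of continuity of $\nabla^2_{uu}H$ in $u$, and choose $\rho(\alpha)>0$ with $\omega(\rho(\alpha))\le\alpha/2$. Then $J_N$ is strongly convex on the ball of radius $\rho(\alpha)$ about an $\alpha$-coercive extremal. Such an extremal is therefore an isolated local minimizer, and

$$\text{the $\alpha$-coercive extremals in $\mathcal U_N$ are $\rho(\alpha)$-separated.} \tag{10}$$

For $W\subset[0,1]\times U$, write $W(t)$ for its sections and put $e(v,W)=\operatorname{ess\,sup}_t\operatorname{dist}((t,v(t)),W)$.

Given $\mu$, draw independent points $(s_i,v_i)$, $0\le i<N$, with the laws $N\mu|_{[t_i,t_{i+1})\times U}$. The random control $v^N\in\mathcal U_N$ with values $v_i$ is called the *sample* of $\mu$.

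**LEMMA 1.** *Let $\mu$ be concentrated on a compact set $W$ with finite sections.*

(a) *For $\delta,\varepsilon>0$ there is a neighborhood $\mathcal O$ of $\mu$ such that, for large finite $N$, every $\delta$-separated subset of $\mathcal U_N\cap\mathcal O$ has at most $\exp(N(\operatorname{Ent}(\mu)+\varepsilon))$ elements.*

(b) *For every real $s<\operatorname{Ent}(\mu)$ there is $\delta>0$ with the following property. If $G_N\subset\mathcal U_N$ are Borel sets with $\operatorname{Prob}(v^N\in G_N)\to1$, then for large $N$ there are $\delta$-separated sets $V_N\subset G_N$ satisfying*

$$|V_N|\ge e^{sN},\qquad\max_{v\in V_N}\big(d(v,\mu)+e(v,W)\big)\to0.$$

*Proof.* (a) Assume that $\operatorname{Ent}(\mu)<\infty$. Partition $U$ into finitely many Borel sets $U_j$ of diameter less than $\delta$, whose relative boundaries are null for the second marginal of $\mu$. Put $p_j(t)=\mu_t(U_j)$, so that $\operatorname{ent}(p(t))\le\operatorname{ent}(\mu_t)$. Mix $p$ with a small multiple of the uniform distribution and approximate in $L^1$. This gives a continuous, strictly positive probability vector $q(t)$ with

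$$-\int_0^1\sum_jp_j\log q_j\,dt<\operatorname{Ent}(\mu)+\varepsilon/2.$$

The function $\varphi(t,u)=-\log q_j(t)$, $u\in U_j$, is bounded and $\mu$-a.e. continuous. Hence its integral is less than $\operatorname{Ent}(\mu)+\varepsilon/2$ for all measures in a neighborhood $\mathcal O$ of $\mu$.

Assign to $u\in\mathcal U_N\cap\mathcal O$ the word $(j_i)$ defined by $u_i\in U_{j_i}$. For large $N$,

$$\prod_iq_{j_i}(t_i)\ge\exp\big(-N(\operatorname{Ent}(\mu)+\varepsilon)\big).$$

These products sum to one over all words, and $\delta$-separated controls have different words. This proves (a).

(b) Almost surely all $(s_i,v_i)$ lie in $W$, and then $e(v^N,W)\le h$. For continuous $\varphi$, the variable $\int\varphi(t,v^N)\,dt$ has variance $O(h)$ and mean tending to $\int\varphi\,d\mu$. Thus $d(v^N,\mu)\to0$ in probability.

Let $\theta>0$. Each $W(\tau)$ is covered by the interiors of finitely many disjoint closed balls of radius less than $\theta$. By compactness the same balls cover $W(t)$ for $t$ near $\tau$. So $[0,1]$ splits into finitely many intervals, each with one such family of balls. Let $p^\theta(t)$ be the vector of their $\mu_t$-masses. For a.e. $t$, we have $\operatorname{ent}(p^\theta(t))=\operatorname{ent}(\mu_t)$ once $\theta$ is small. By Fatou's lemma we may fix $\theta$ with $\int\operatorname{ent}(p^\theta)\,dt>s$. Let $\delta>0$ be a lower bound for the distances between balls of the same family.

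All but a bounded number of cells lie in a single interval. Let $w$ be the random word that records, on these cells, the ball containing $v_i$. By independence and concavity of entropy,

$$\operatorname{ent}(w)\ge N\int_0^1\operatorname{ent}(p^\theta)\,dt-O(1).$$

Let $A_N$ be the event that $v^N\in G_N$, $d(v^N,\mu)\le\eta_N$, and all $(s_i,v_i)\in W$. Here $\eta_N\to0$ so slowly that $\operatorname{Prob}(A_N)\to1$. If $K_N$ words occur on $A_N$, conditioning on this event gives

$$\operatorname{ent}(w)\le\log2+\log K_N+CN\operatorname{Prob}(A_N^c).$$

Hence $K_N\ge e^{sN}$ for large $N$. Choose one control for each word. ∎

**LEMMA 2.** *Let $u^k\to\mu$, and let $\alpha_k$ be the essential infimum of the least eigenvalue of $\nabla^2_{uu}H(z_{u^k},u^k)$.*

(a) *If all $u^k$ are $\alpha$-coercive, then so is $\mu$, and $\liminf\alpha_k\ge\alpha$.*

(b) *If $\mu$ is $\alpha$-coercive, then $\nabla^2_{uu}H(z_\mu(t),u)\ge\alpha I$ on $\operatorname{supp}\mu$. If also $\liminf\alpha_k\ge\alpha$ and $0<\beta<\alpha$, then $u^k$ is $\beta$-coercive for large $k$.*

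*Proof.* Test coercivity with a constant vector supported on a set of measure $\varepsilon$, or on one cell if $N$ is finite. Then $\xi=O(\varepsilon)$, and the first two terms of (4) are $O(\varepsilon^2)$. This yields the bound on $\alpha_k$ in (a) and the first assertion of (b).

Let $v^k$ be directions bounded in $L^2$. For continuous $\varphi$,

$$\limsup_k\Big|\int\varphi(t,u^k)^Tv^k\,dt\Big|\le C\|\varphi\|_{L^2(\mu)}.$$

So, along a subsequence, these integrals converge for every $\varphi$ to $\int\varphi^Tv\,d\mu$, with some $v\in L^2(\mu)$. The linearized states, interpolated linearly when $N_k<\infty$, are bounded in $W^{1,2}$. Passing to the limit in their integral equations shows that they converge uniformly to the state $\xi$ associated with $v$. Thus the first two terms of $\Omega_{N_k}(u^k;v^k)$ converge to those of $\Omega(\mu;v)$.

For (a), take $v^k(t)=\varphi(t,u^k(t))$, with the first argument rounded to the grid when $N_k<\infty$. Then $v=\varphi$, and the third term and the norm converge too. Continuous functions are dense in $L^2(\mu)$, so $\mu$ is $\alpha$-coercive.

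For (b), let $R(t,u)$ be the positive part of the matrix $\nabla^2_{uu}H(z_\mu(t),u)-\alpha I$. It is continuous and equals that matrix on $\operatorname{supp}\mu$. By assumption,

$$\nabla^2_{uu}H(z_{u^k},u^k)-\alpha I\ge R(t,u^k)-o(1)I.$$

Apply $w^TRw\ge2\varphi^TRw-\varphi^TR\varphi$ with $w=v^k$, let $k\to\infty$, and then let $\varphi\to v$ in $L^2(\mu)$. We obtain

$$\liminf_k\big[\Omega_{N_k}(u^k;v^k)-\alpha\|v^k\|_2^2\big]\ge\Omega(\mu;v)-\alpha\int|v|^2d\mu\ge0.$$

This excludes any subsequence of unit directions with $\Omega_{N_k}(u^k;v^k)<\beta$. ∎

The form used in [8] is (4) with a continuous-time linearized equation and coefficients taken along the interpolated discrete solution. The proof above applies to it unchanged. Using (a) for one form and (b) for the other along convergent subsequences proves the equivalence mentioned in §2.

Let $W_\alpha(\mu)$ be the compact set of $(t,u)$ such that (3) holds at $(z_\mu(t),u)$ and $\nabla^2_{uu}H(z_\mu(t),u)\ge\alpha I$. Suppose that $(t,p)$ and $(t',q)$ lie in this set and $|p-q|\le\rho(\alpha)$. Adding their variational inequalities gives

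$$\frac\alpha2|p-q|\le C|z_\mu(t)-z_\mu(t')|\le C'|t-t'|. \tag{11}$$

In particular, the sections of $W_\alpha(\mu)$ are $\rho(\alpha)$-separated. By Lemma 2(b), each $\mu\in\mathcal E(\alpha)$ is concentrated on $W_\alpha(\mu)$. Hence $\sigma(\alpha)<\infty$.

The next lemma is a qualitative relative of [8, Theorem 1], valid for discrete as well as continuous problems.

**LEMMA 3.** *Let $\mu\in\mathcal E(\alpha)$, $0<\beta<\alpha$, and $\delta>0$. There is $\eta\in(0,1)$ such that, for $1/\eta\le N\le\infty$, every $v\in\mathcal U_N$ with*

$$d(v,\mu)\le\eta,\qquad e(v,W_\alpha(\mu))\le\eta$$

*is within $L^\infty$ distance $\delta$ of a $\beta$-coercive extremal in $\mathcal U_N$.*

*Proof.* It suffices to treat the tail of an arbitrary sequence of such controls with $\eta\to0$. We omit the index. By (8), uniformly in $t$ and $w\in U$,

$$\nabla_uH(z_v(t),v(t))^T(w-v(t))\ge-o(1). \tag{12}$$

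By Lemma 2(b) and (9), there is a fixed $\rho\in(0,\delta]$ such that eventually all elements of the convex set $D=\{u\in\mathcal U_N:\|u-v\|_\infty\le\rho\}$ are $\beta$-coercive. We may also assume that $\nabla^2_{uu}H(z_v(t),w)\ge\beta I$ for $w\in U$ with $|w-v(t)|\le\rho$.

The function $J_N$ is convex and $L^2$-continuous on $D$, so it has a minimizer $u$ there. Comparing $u$ with controls that agree with $v$ on part of the interval gives

$$\nabla_uH(z_u(t),u(t))^T(v(t)-u(t))\ge0\quad\text{a.e.} \tag{13}$$

From (12) and (13),

$$\beta\|u-v\|_2^2\le(J_N'(u)-J_N'(v))(u-v)\le o(1).$$

Hence $\|z_u-z_v\|_\infty\to0$. Using the same two inequalities pointwise,

$$\beta|u-v|^2\le\big(\nabla_uH(z_v,u)-\nabla_uH(z_v,v)\big)^T(u-v)\le C\|z_u-z_v\|_\infty+o(1).$$

Eventually $\|u-v\|_\infty<\rho$. Then $u$ is a local minimizer on $\mathcal U_N$, and so an extremal. ∎

*Proof of Theorem 1.* Let $\mathcal L$ be the compact set of all limits of sequences $u^k\to\mu$ of $\alpha$-coercive extremals. For such a sequence, (8) and Lemma 2(a) give

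$$e(u^k,W_\alpha(\mu))\to0,\qquad\mu\in\mathcal E(\alpha). \tag{14}$$

Cover $\mathcal L$ by finitely many open neighborhoods from Lemma 1(a), with $\delta=\rho(\alpha)$. For large $N$ their union contains all $\alpha$-coercive extremals in $\mathcal U_N$. By (10), $\nu_N(\alpha)\le C_\varepsilon e^{N(\sigma(\alpha)+\varepsilon)}$. This proves the first inequality in (5).

Now let $\mu\in\mathcal E(\alpha)$ and $s<\operatorname{Ent}(\mu)$. Take $\delta$ and $V_N$ from Lemma 1(b), with $W=W_\alpha(\mu)$ and $G_N=\mathcal U_N$. Lemma 3, used with $\delta/3$, assigns distinct $\beta$-coercive extremals to the elements of $V_N$. Thus $\nu_N(\beta)\ge e^{sN}$ for large $N$. ∎

*Proof of Corollary 1.* Suppose first that all sections of $W_\alpha(\mu)$ are singletons, for all $\alpha$ and $\mu\in\mathcal E(\alpha)$. Each of these compact sets is then the graph of a continuous function, which is Lipschitz by (11). By (10) and (14), each $\mu\in\mathcal L$ has a neighborhood containing at most one $\alpha$-coercive extremal of $\mathcal U_N$, for all large $N\le\infty$. A finite cover of $\mathcal L$ proves (i).

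Otherwise some $W=W_\alpha(\mu)$, $\mu\in\mathcal E(\alpha)$, contains points $(\tau,p)$ and $(\tau,q)$ with $p\ne q$. Take $\eta$ from Lemma 3 for $\beta=\alpha/2$ and $\delta=|p-q|/3$. Let $I\subset[0,1]$ be an interval of length $\eta/2$ containing $\tau$. For large $N$, Lemma 1(b) supplies $v\in\mathcal U_N$ with $d(v,\mu)+e(v,W)\le\eta/2$. Replace its values on the cells in $I$ by $p$ or $q$ arbitrarily. Lemma 3 applies to every resulting control, so

$$\nu_N(\alpha/2)\ge2^{N\eta/2-2}.$$

For $N=\infty$, redefine one such $v$ to be $p$ on a measurable set $A\subset I$ and $q$ on $I\setminus A$. Sets that differ on positive measure yield different coercive extremals. Choose $A$ so that both $A$ and its complement meet every subinterval of $I$ in positive measure. Every representative of the resulting extremal is discontinuous throughout $I$. This proves (ii). ∎

## 4. Proofs of Theorems 2 and 3

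Assume (H), and put

$$\Delta(t,u)=H(z^*(t),u)-\min_{w\in U}H(z^*(t),w).$$

By the maximum principle for relaxed controls [18], $\mu^*$ is concentrated on the compact set $M=\{\Delta=0\}$. Lemma 1(b), compactness, and (8) show that $m_N\to J(\mu^*)$. Uniqueness of $\mu^*$ then gives

$$\sup_{u\in\Lambda_N(E)}\big(d(u,\mu^*)+\|z_u-z^*\|_\infty\big)\to0\quad\text{as }E\to0,\ N\to\infty. \tag{15}$$

We use two elementary variations of $u\in\mathcal U_N$. Replacing $u_i$ by $w$ changes the cost by

$$h\big[H(z_u(t_i),w)-H(z_u(t_i),u_i)\big]+O(h^2). \tag{16}$$

Exchanging $u_i=p$ and $u_{i+1}=q$ changes it by

$$h^2P(z_u(t_i);p,q)+O(h^3). \tag{17}$$

Indeed, with the later controls fixed, the cost from step $j$ onward has gradient $\lambda_j$ at $x_j$ and a uniformly bounded Hessian. This gives (16). The exchange moves $x_{i+2}$ by

$$h^2\big[\nabla_xf(x_i,p)f(x_i,q)-\nabla_xf(x_i,q)f(x_i,p)\big]+O(h^3).$$

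It changes the cost of the two cells by the same expression with $\nabla_xg^T$ in place of $\nabla_xf$. This gives (17). Both remainders are uniform.

The following lemma replaces Lemma 3 when coercivity is absent.

**LEMMA 4.** *For each $\delta>0$ there is $\eta>0$ with the following property for large $N$. If $v\in\Lambda_N(\eta)$ and $\Delta(t_i,v_i)\le\eta$ for all $i$, then $J_N$ has a local minimizer $u$ with $J_N(u)\le J_N(v)$ and $\|u-v\|_\infty\le\delta$.*

*Proof.* For $(\tau,p)\in M$, choose a closed ball $B$ centered at $p$, of diameter at most $\delta$, whose boundary misses $M(\tau)$. There is an open neighborhood $T$ of $\tau$ such that $\Delta$ has a positive lower bound on $T\times(U\cap\partial B)$. Finitely many sets $T\times\operatorname{int}B$ cover $M$. They also cover $\{\Delta\le\eta\}$ for small $\eta$. Let $\gamma$ be the least of the corresponding lower bounds, and require $\eta\le\gamma/2$.

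For each $i$, choose a covering set containing $(t_i,v_i)$, with ball $B_i$. Let $u$ minimize $J_N$ over $\prod_i(U\cap B_i)$. Then $u\in\Lambda_N(\eta)$. By (15), we may assume that $|H(z_u,w)-H(z^*,w)|\le\gamma/8$ for all $w\in U$. If $u_i\in\partial B_i$, replacing $u_i$ by $v_i$ changes the cost by at most

$$h(\eta-\gamma+\gamma/4)+O(h^2)<0,$$

a contradiction. So each $u_i$ is interior to $B_i$, and $u$ is a local minimizer on $\mathcal U_N$. ∎

*Proof of Theorem 2.* The upper bound in (6) follows from (15) and Lemma 1(a).

For the lower bound, we first show that the sample $v=v^N$ of $\mu^*$ satisfies

$$\mathbb E\,J(v)\le J(\mu^*)+Ch. \tag{18}$$

Let $x$ be the continuous-time state of $v$, and put $y=x-x^*$. Integration by parts and Taylor's formula give

$$J(v)-J(\mu^*)=\int_0^1\Big[\Delta(t,v)+\big(\nabla_xH(z^*,v)+\dot\lambda^*\big)^Ty+O(|y|^2)\Big]dt.$$

The first term is $O(h)$, since $\Delta(s_i,v_i)=0$ and $\Delta$ is Lipschitz in $t$.

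The integrals of $f(x^*,v)-\dot x^*$ and of $\nabla_xH(z^*,v)+\dot\lambda^*$ over the $i$th cell depend only on $v_i$. They are $O(h)$ and have mean $O(h^2)$. By independence, $\int_0^t(f(x^*,v)-\dot x^*)\,ds$ has second moment $O(h)$. Gronwall's lemma gives $\mathbb E|y(t)|^2=O(h)$, which bounds the third term.

In the second term, replace $y(t)$ by $y(t_i)$ on each cell, at a total cost of $O(h)$. Since $y(t_i)$ is bounded and independent of $v_i$, the remaining expectation is $O(h)$. This proves (18).

We have $|J_N-J|\le Ch$ on $\mathcal U_N$, so $m_N\ge J(\mu^*)-Ch$. Thus the nonnegative variable $J_N(v^N)-m_N$ has mean $O(h)$. By Markov's inequality, $v^N\in\Lambda_N(E_N)$ with probability tending to one.

Let $s<\operatorname{Ent}(\mu^*)$. Apply Lemma 1(b) with $W=\operatorname{supp}\mu^*$ and $G_N=\Lambda_N(E_N)$. Then apply Lemma 4 with any tolerance $\delta_1\le\delta/3$. We obtain at least $e^{sN}$ local minimizers in $\Lambda_N(E_N)$, and they are $\delta/3$-separated. This proves (6).

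Finally, let $\mu^*$ be $\alpha$-coercive and $\beta<\alpha'<\alpha$. The minimizers just constructed converge to $\mu^*$ by (15) and satisfy $e(u,\operatorname{supp}\mu^*)\le\delta_1+o(1)$. For small $\delta_1$, Lemma 2(b) applies with $\alpha'$ and shows that they are all $\beta$-coercive for large $N$. The upper bound for $\nu_N(\beta,E_N)$ follows from (10). ∎

*Proof of Theorem 3.* Write $E=E_N$, $\Lambda=\Lambda_N(E)$, and $K=\sum_j1/\kappa_j$. Fix $\varepsilon\in(0,1)$.

*Step 1: coding.* Choose a small $\theta>0$ with $2\theta<\delta$. Then choose disjoint windows $I_j=[\tau_j-\ell,\tau_j+\ell]\subset(0,1)$, with $\ell\le\theta$, such that $|u^*(t)-u_j^\pm|<\theta$ on the respective halves of $I_j$. Set $u^*(\tau_j)=u_j^+$.

A cell with $t_i\in I_j$ is *good* if $|u_i-u_j^-|<\theta$ or $|u_i-u_j^+|<\theta$. It then carries the letter $-$ or $+$. A cell outside the windows is good if $|u_i-u^*(t_i)|<\theta$. All other cells are *bad*. By compactness, $\Delta(t_i,u_i)\ge\gamma>0$ at bad cells.

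For small $\theta$ and large $N$, (15)–(17) give the following rules for every $u\in\Lambda$.

- Replacing a bad value by $u^*(t_i)$ lowers the cost by at least $\gamma h/2$.
- Exchanging adjacent cells with letters $(-,+)$ in $I_j$ raises the cost by an amount between $(1-\varepsilon)\kappa_jh^2$ and $(1+\varepsilon)\kappa_jh^2$.
- Exchanging adjacent cells with letters $(+,-)$ lowers it by an amount in the same range.

In a word, record for each $+$ the number of letters $-$ to its right. These numbers form a partition $Y$. Its size $|Y|$ is the number of adjacent exchanges that sort the word into $-\cdots-+\cdots+$. A word of given length is determined by $Y$ and its number of plus signs.

Let $p(k)$ be the number of partitions of $k$. Hardy and Ramanujan [11] proved that $\log p(k)\sim\pi\sqrt{2k/3}$. Let $\Pi(T)$ count the tuples of partitions with $\sum\kappa_j|Y_j|\le T$. Under the constraint $\sum\kappa_jk_j\le T$, the maximum of $\sum\sqrt{k_j}$ is $\sqrt{KT}$, attained at $k_j=T/(K\kappa_j^2)$. There are only polynomially many choices of sizes, so

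$$\log\Pi(T)\sim\pi\sqrt{2KT/3}. \tag{19}$$

*Step 2: upper bound.* Given $u\in\Lambda$, replace its bad values one at a time. The control stays in $\Lambda$, so there are at most $b=2NE/\gamma$ bad cells. Next sort the words of the repaired control. It again stays in $\Lambda$, so the partitions of these words satisfy

$$(1-\varepsilon)\sum_j\kappa_j|Y_j|\le N^2E.$$

Partition $U$ into $k_0$ sets of diameter less than $\delta$. Record the repaired words, the positions of the bad cells, and the sets containing their original values. Two controls with the same record are less than $\delta$ apart. Since $\sum_{i\le b}\binom Ni k_0^i\le(ek_0N/b)^b$,

$$n_N(E,\delta)\le(N+1)^r\,\Pi\Big(\frac{N^2E}{1-\varepsilon}\Big)\Big(\frac{ek_0N}{b}\Big)^b.$$

The logarithms of the first and last factors are $O(\log N)$ and $O(NE\log(1/E))$. Both are $o(N\sqrt E)$. Now (19), with $\varepsilon\to0$, gives the upper bound in (7).

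*Step 3: lower bound.* Let $v$ be a global minimizer of $J_N$. By the rules above, it has no bad cells and its words are sorted. Since $v\to u^*$, each block of equal letters has length at least $L=\lfloor N\ell/2\rfloor$ for large $N$. Put

$$k_j=\Big\lfloor\frac{N^2E}{(1+\varepsilon)K\kappa_j^2}\Big\rfloor.$$

Take any partitions $Y_j$ with $|Y_j|\le k_j$ whose Young diagrams fit in an $L\times L$ square. In $I_j$, move the first plus sign to the left by the first part of $Y_j$, the second by the second part, and so on. By induction on the exchanges, all these controls belong to $\Lambda$.

We claim that the restriction to a square does not change the logarithmic asymptotics. Let $k=k_j$. Then $k\to\infty$ and $l=\lceil k/L\rceil=o(\sqrt k)$. A diagram of size $k$ is determined by its part inside the square and two protruding diagrams. One of these has at most $l$ rows, and the other at most $l$ columns. Use the generating function with $s=l/k$, together with $(1-e^{-y})^{-1}\le1+1/y$. The number of partitions of size at most $k$ with at most $l$ parts is bounded by

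$$e^{sk}\prod_{i=1}^l(1-e^{-si})^{-1}\le e^l\prod_{i=1}^l\frac{2k}{li}\le\Big(\frac{2e^2k}{l^2}\Big)^l=e^{o(\sqrt k)}.$$

So at least $p(k)e^{-o(\sqrt k)}$ diagrams of size at most $k$ fit in the square, as claimed.

The logarithm of the number of controls constructed is therefore at least

$$(1-o(1))\,\pi N\sqrt{\frac{2KE}{3(1+\varepsilon)}}.$$

Fix $\delta_1>0$ with $\delta+4\delta_1\le\min_j|u_j^+-u_j^-|$. Take $\theta\le\delta_1$ so small that $\Delta\le\eta$ at good cells, where $\eta$ corresponds to $\delta_1$ in Lemma 4. That lemma converts our controls into $\delta$-separated local minimizers in $\Lambda$. Letting $\varepsilon\to0$ proves (7).

*Step 4: the coercive case.* Here $M=\operatorname{supp}\mu^*$. As in Theorem 2, the constructed minimizers are $\beta$-coercive when $\theta$ and $\delta_1$ are small, and (10) gives the matching upper bound. If $NE\to0$, then $b<1$ eventually, so no element of $\Lambda$ has a bad cell. For small $\theta$, Lemma 2(b) then shows that all elements of $\Lambda$ are $\beta$-coercive. Thus $n_N(E)=\nu_N(\beta,E)$ for large $N$. ∎

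*Proof of Corollary 2.* If $\operatorname{Ent}(\mu^*)>0$, Theorem 2 gives $\Gamma=\infty$. Hence $\mu^*$ is an ordinary control $u^*$, and it solves (1). Suppose that $\operatorname{supp}\mu^*$ has more than one point over each of the times $\tau_1,\dots,\tau_r$. We show that $r\le C\Gamma^2$. This suffices, because over the times with singleton sections the compact set $\operatorname{supp}\mu^*$ is the graph of a continuous function.

Let $5\delta$ be the least distance between two points of the same set $M(\tau_j)$, and take $\eta$ from Lemma 4. Choose $\theta<\delta$ and disjoint closed intervals $T_j$, neighborhoods of $\tau_j$ in $[0,1]$, with the following property. For $t\in T_j$, the open $\theta$-neighborhood of $M(\tau_j)$ in $U$ contains $M(t)$, and $\Delta(t,\cdot)\le\eta$ on it.

Let $v$ minimize $J_N$. By (15) and (16), $\max_i\Delta(t_i,v_i)\to0$. So for large $N$ its values on $T_j$ lie in that neighborhood. Fix $(\tau_j,p_j)\in\operatorname{supp}\mu^*$, and mark the cells in $T_j$ with $|v_i-p_j|<\theta$.

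Both $\{t\in T_j:|u^*(t)-p_j|<\theta\}$ and its complement in $T_j$ have positive measure. By the Lebesgue density theorem, the first set has relative measure above $2/3$ in one subinterval and below $1/3$ in another. Since $v\to u^*$, the same eventually holds for the proportion of marked cells. Let $L=o(N)$ be even. Some run of $L$ consecutive cells in $T_j$ is then more than half marked, and another is less than half marked. Sliding from one to the other gives a run with exactly $L/2$ marked cells.

Rearrange the values of $v$ within each of these $r$ runs. This takes at most $rL^2$ adjacent exchanges, so by (17) it costs at most $C_0rL^2h^2$, where $C_0$ depends only on the data. Let $L$ be the largest even integer for which this is at most $E_N$. Different arrangements of the marks give controls at least $3\delta$ apart. By Lemma 4,

$$\log n_N(E_N)\ge r\log\binom L{L/2}\sim(\log2)\,N\sqrt{rE_N/C_0}.$$

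Hence $r\le C_0\Gamma^2/(\log2)^2$. For the last assertion, let $E_N\to0$ slowly enough that $\Gamma=0$. ∎

## 5. Examples and discussion

In the first three examples time is regarded as an additional state. Consider

$$\text{minimize }\int_0^1\big[(u^2-1)^2+x^2\big]dt,\qquad\dot x=u-t,\quad x(0)=0,\quad|u|\le2.$$

The unique relaxed solution gives the values $\pm1$ the weights $(1\pm t)/2$. It is $8$-coercive, $M(t)=\{-1,1\}$, and $\operatorname{Ent}(\mu^*)=1/2$. For $0<\beta<8$ and $E_N$ as in Theorem 2, we get $\nu_N(\beta,E_N)=e^{N/2+o(N)}$.

Next take the integrand $(u^2-1)^2+(t-\frac12)u$ with $|u|\le2$. The optimal control is coercive and has one jump, with $\kappa_1=2$. For $0<\delta<2$, Theorem 3 gives $\log n_N(h,\delta)\sim\pi\sqrt{N/3}$.

For the integrand $(t-\frac12)u$ with $|u|\le1$, the discrete problem has a single local minimizer when $N$ is odd, although the optimal control jumps. Here $M(\frac12)=U$. Thus finiteness of $M(t)$ cannot be omitted from Corollary 2.

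When the cost may depend on time, (H) is typical. The uniqueness argument below follows an idea of Mañé [14].

**PROPOSITION 1.** *Let the first component of $f$ be $1$, let $X$ be a closed ball containing all states, and let $2\le k<\infty$. Then* (H) *holds for a residual set of $g\in C^k(X\times U)$.*

*Proof.* The relaxed optimal value is a continuous concave function of $g$. By Mazur's theorem, such a function on a separable Banach space is Gâteaux differentiable on a residual set. For each minimizer $\mu$, the image of $\mu$ under $(t,u)\mapsto(x_\mu(t),u)$ is a supergradient. This image determines $\mu$, because the first state determines $t$. Hence the minimizer is unique on that residual set.

Fix $R\in\mathbb N$ and $2n+2$ disjoint closed rational balls $B_j$ meeting $U$. Consider those $g$ for which the numbers $\min_{U\cap B_j}H(z,\cdot)$ all coincide at some $z\in X\times\{|\lambda|\le R\}$. This set is closed. Add to $g$ a smooth function of $u$ equal to a small constant $c_j$ on $B_j$, with $c_{2n+2}=0$. The vectors $c\in\mathbb R^{2n+1}$ that permit a coincidence form a Lipschitz image of a subset of $\mathbb R^{2n}$, hence a null set. So the closed set has empty interior. Outside the countable union of these sets, $|M(t)|\le2n+1$ for all $t$. ∎

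Finally, an upper bound needs some restriction such as coercivity or separation, even for generic data. The proof uses the flattening device behind Kaloshin's theorem on periodic orbits [12].

**PROPOSITION 2.** *For each integer $k\ge2$ there are $f$, $U$, $a$, and a nonempty open set $\mathcal G$ of $C^k$ integrands with the following property. Given any sequence $(b_N)$, for a residual set of $g\in\mathcal G$ the function $J_N$ has more than $b_N$ strict local minimizers for infinitely many $N$.*

*Proof.* Use controls $(u,w)\in[-1,1]^k\times[-1,1]$, with $\dot x=u$ and $x(0)=0$. Put

$$g_0=-2|u|^2+\chi(w)+\sum_{j=1}^kx^{(j)}\frac{w^j}{j!},$$

where $\chi$ is smooth, vanishes near $0$, and has $\chi'(1)=-5$. Let $\mathcal G$ consist of those $g$ for which all derivatives of $g-g_0$ of order at most $k$ have modulus less than $1/2$ on $[-1,1]^{2k+1}$. The components of the adjoint are then at most $3/2$ in modulus. So the derivative of $H$ in the inward direction is positive at $u^{(j)}=\pm1$ and at $w=1$.

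Let all $u_i$ be vertices of the cube, with $u_{N-1}=\mathbf 1=(1,\dots,1)$, and let $w_i=1$ for $i<N-1$. Each nondegenerate interior local minimizer $w_{N-1}$ of $g(x_{N-1},\mathbf 1,\cdot)$ then gives a strict local minimizer of $J_N$. For fixed $N_0$, having more than $b_N$ such points, for some $N\ge N_0$ and some choice of vertices, is an open condition on $g$. It remains to show that it is dense.

The map $x\mapsto(\partial_w^jg(x,\mathbf 1,0))_{j=1}^k$ differs from the identity by less than $1/2$ in each component. By Brouwer's theorem it has a zero $\bar x\in[-\frac12,\frac12]^k$. Choose the vertices so that $x_{N-1}\to\bar x$. For large $N$, subtracting a small polynomial in $w$ makes the first $k$ derivatives of $g(x_{N-1},\mathbf 1,\cdot)$ vanish at $0$. Subtracting a cutoff of the Taylor remainder, which is small in $C^k$, makes this function constant near $0$. A sufficiently small multiple of a rapidly oscillating cosine now creates more than $b_N$ nondegenerate minima. ∎

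We have not determined whether $N^{-1}\log^+\nu_N(\alpha)$ converges at the discontinuities of $\sigma$. We also do not know whether uniqueness of the relaxed solution can be dropped from Corollary 2. For an optimal control with infinitely many jumps, that corollary shows under (H) that $\log n_N(E_N)/(N\sqrt{E_N})\to\infty$, but the exact order remains open.

## References

[1] G. E. Andrews, *The Theory of Partitions*, Addison-Wesley, Reading, MA, 1976.

[2] S. Aubry and G. Abramovici, *Chaotic trajectories in the standard map. The concept of anti-integrability*, Phys. D, 43 (1990), pp. 199–219.

[3] J. M. Ball, P. J. Holmes, R. D. James, R. L. Pego, and P. J. Swart, *On the dynamics of fine structure*, J. Nonlinear Sci., 1 (1991), pp. 17–70.

[4] R. Bowen, *Entropy for group endomorphisms and homogeneous spaces*, Trans. Amer. Math. Soc., 153 (1971), pp. 401–414.

[5] M. Chipot, C. Collins, and D. Kinderlehrer, *Numerical analysis of oscillations in multiple well problems*, Numer. Math., 70 (1995), pp. 259–282.

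[6] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, Hoboken, NJ, 2006.

[7] A. G. R. Day, M. Bukov, P. Weinberg, P. Mehta, and D. Sels, *Glassy phase of optimal quantum control*, Phys. Rev. Lett., 122 (2019), 020601.

[8] A. L. Dontchev, *An a priori estimate for discrete approximations in nonlinear optimal control*, SIAM J. Control Optim., 34 (1996), pp. 1315–1328.

[9] A. L. Dontchev and W. W. Hager, *Lipschitzian stability in nonlinear control and optimization*, SIAM J. Control Optim., 31 (1993), pp. 569–603.

[10] A. L. Dontchev, I. V. Kolmanovsky, M. I. Krastanov, M. M. Nicotra, and V. M. Veliov, *Lipschitz stability in discretized optimal control with application to SQP*, SIAM J. Control Optim., 57 (2019), pp. 468–489.

[11] G. H. Hardy and S. Ramanujan, *Asymptotic formulae in combinatory analysis*, Proc. London Math. Soc. (2), 17 (1918), pp. 75–115.

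[12] V. Yu. Kaloshin, *Generic diffeomorphisms with superexponential growth of number of periodic orbits*, Comm. Math. Phys., 211 (2000), pp. 253–271.

[13] J. Kim, Y. Ding, Y. Bi, and J. Lavaei, *The landscape of deterministic and stochastic optimal control problems: One-shot optimization versus dynamic programming*, arXiv:2409.00655, 2024.

[14] R. Mañé, *Generic properties and problems of minimizing measures of Lagrangian systems*, Nonlinearity, 9 (1996), pp. 273–310.

[15] B. S. Mordukhovich, *Variational Analysis and Generalized Differentiation II: Applications*, Springer, Berlin, 2006.

[16] N. P. Osmolovskii and H. Maurer, *Applications to Regular and Bang-Bang Control*, SIAM, Philadelphia, 2012.

[17] G. Puglisi and L. Truskinovsky, *Mechanics of a discrete chain with bi-stable elements*, J. Mech. Phys. Solids, 48 (2000), pp. 1–27.

[18] J. Warga, *Optimal Control of Differential and Functional Equations*, Academic Press, New York, 1972.
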